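# A Short Proof of the Convergence of FedProx with Extrapolation and Inexact Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Richtárik (2024) proved that FedExProx, the extrapolated version of FedProx, converges linearly with undiminished extrapolation when the proximal operators are computed with relative error $\varepsilon_2<\mu/(4L_{\max})$. Their proof combines several properties of the Moreau envelope with the theory of biased compression. We give a short, direct proof: we compare each client's proximal point with the common minimizer, expand one square, and take one descent step. The only outside inputs are cocoercivity and the formula for the gradient of the Moreau envelope. The argument also yields a stronger theorem. The rate bound does not deteriorate for $\varepsilon_2\le\mu/(2L_{\max})$, and convergence is linear for all $\varepsilon_2<\mu/L_{\max}$, a threshold that cannot be raised in general. The known guarantees for absolute errors and for client sampling follow in a few more lines.

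## 1 Introduction

In federated learning, a server trains a model by combining the results of computations that clients run on their own data (McMahan et al., 2017). In FedProx (Li et al., 2020), each client evaluates a proximal operator and the server averages the answers. FedExProx (Li et al., 2024) lets the server step beyond this average, which improves the complexity bounds when the clients share a minimizer.

A proximal point is usually found by an iterative solver, so the answers contain errors, and extrapolation magnifies them. Li and Richtárik (2024) showed that the method tolerates this. Their main result (their Theorem 3) states that, under a small relative error, the extrapolation parameter of the exact method still gives linear convergence to the exact solution. The purpose of this paper is to prove that result more simply.

### 1.1 Contributions

The notation is collected in Appendix A.

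- We prove the main theorem of Li and Richtárik (2024) under the same assumptions, for the same extrapolation parameters, and with a stronger conclusion (Theorem 1). The complete proof consists of Appendices D.1 and D.2.
- A single inequality replaces their Polyak–Łojasiewicz (PL) lemma and their reduction to biased compression. We use neither the convexity of the Moreau envelopes nor their sharp smoothness constants, and we invoke no convergence theorem.
- The same inequality gives their other three convergence theorems for FedExProx, which they obtain separately from the theory of biased SGD. See Table 1 and Appendix C.
- We widen the admissible range of the relative error by a factor of four, and show by a two-client example that the new range is sharp (Theorem 3).

**Table 1.** Guarantees for inexact FedExProx. LR stands for Li and Richtárik (2024), $q=\mu/L_{\max}$ and $m=\gamma\mu/(1+\gamma L_{\max})$. Neighborhoods are measured in squared distance, at the largest admissible $\alpha$.

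| Result | Factor per iteration | Neighborhood | Largest $\alpha\gamma L_\gamma$ | Inexactness |
|---|---|---|---|---|
| LR, Theorem 2 | $1-\big(1-\frac{2\sqrt{\varepsilon_2}}{q}\big)\frac{\alpha m}{4}$ | $0$ | $\frac{q-2\sqrt{\varepsilon_2}}{q+4\sqrt{\varepsilon_2}+4\varepsilon_2}$ | $\varepsilon_2<q^2/4$ |
| LR, Theorem 3 | $1-\big(1-\frac{4\varepsilon_2}{q}\big)\frac{\alpha m}{4}$ | $0$ | $1$ | $\varepsilon_2<q/4$ |
| **Theorem 1** | $1-\frac{\alpha m}{4}$ | $0$ | $1$ | $\varepsilon_2\le q/2$ |
| **Theorem 1** | $1-\frac{\varepsilon_2}{q}\big(1-\frac{\varepsilon_2}{q}\big)\alpha m$ | $0$ | $1$ | $q/2\le\varepsilon_2<q$ |
| LR, Theorem 1 | $1-\frac{\alpha m}{8}$ | $12\varepsilon_1/m^2$ | $1/4$ | any $\varepsilon_1$ |
| **Theorem 2** | $1-\frac{\alpha m}{4}$ | $4\varepsilon_1/m^2$ | $1$ | any $\varepsilon_1$ |

### 1.2 Related work

Gradient methods with biased updates have been analyzed in general frameworks by Ajalloeian and Stich (2020), Beznosikov et al. (2023) and Demidovich et al. (2023). Our descent step (15) is the standard first step of such analyses. Two other devices that we use are also familiar. Convexity and quadratic growth together imply the PL inequality (see Karimi et al., 2016), and cocoercivity of the individual functions is used to absorb second moments in the analysis of SGD (Needell et al., 2016). Our key inequality comes from doing both at once.

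Inexact proximal point methods go back to Rockafellar (1976). Recently, Tovmasyan et al. (2025) studied inexact stochastic proximal point methods, and Dai et al. (2026) gave a testable relative error criterion for a different federated algorithm. For FedExProx, Anyszka et al. (2026) obtained tighter rates in terms of the PL constant of the averaged envelope, with an extension to absolute errors. We know of no proof of the relative error theorem other than the original one.

The Moreau envelope (Moreau, 1965) turns FedExProx into a gradient method, as observed by Li et al. (2024). The inexact form (5) of this observation, and both error models, are taken from Li and Richtárik (2024). Their proof imports from Li et al. (2024) the smoothness constants $L_i/(1+\gamma L_i)$ of the envelopes, the equivalence of minimizers, and quadratic growth. It then derives a PL inequality, checks that the averaged update is a contractive compressor, and applies a PL version of a theorem of Beznosikov et al. (2023). The quadratic growth bound in (11) is thus due to Li et al. (2024, Lemma 11), and our inequalities (14) could also be deduced from their Lemma 4. We obtain both directly from the functions $f_i$.

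## 2 Mathematical background

The problem, shared among $n$ clients, is

$$
\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}. \tag{1}
$$

We call a differentiable function $\phi$ *$L$-smooth* if

$$
\phi(x)\le\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac L2\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^d. \tag{2}
$$

**Definition 1** (Moreau envelope and proximal operator). For a convex $\phi:\mathbb R^d\to\mathbb R$ and $\gamma>0$, let

$$
M^\gamma_\phi(x):=\min_{z\in\mathbb R^d}\Big\{\phi(z)+\frac1{2\gamma}\|z-x\|^2\Big\},
$$

and let $\operatorname{prox}_{\gamma\phi}(x)$ be the unique minimizer.

Our assumptions are those of Li and Richtárik (2024).

**Assumption 1** (Differentiability). Every $f_i:\mathbb R^d\to\mathbb R$ is differentiable and bounded below.

**Assumption 2** (Interpolation regime). The gradients $\nabla f_1,\dots,\nabla f_n$ vanish at a common point $x_\star$.

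**Assumption 3** (Individual convexity). Every $f_i$ is convex.

**Assumption 4** (Smoothness). Every $f_i$ is $L_i$-smooth with $L_i>0$. We put $L_{\max}:=\max_iL_i$.

**Assumption 5** (Global strong convexity). For some $\mu>0$, the function $f-\frac\mu2\|\cdot\|^2$ is convex.

> **Algorithm 1** (Inexact FedExProx). Choose $\alpha>0$, $\gamma>0$ and $x_0\in\mathbb R^d$. In round $k=0,1,\dots$, client $i$ returns an approximation $\tilde x_{i,k+1}$ of $\operatorname{prox}_{\gamma f_i}(x_k)$, and the server sets
> $$x_{k+1}=x_k+\alpha\Big(\frac1n\sum_{i=1}^n\tilde x_{i,k+1}-x_k\Big). \tag{3}$$

Let $M^\gamma:=\frac1n\sum_iM^\gamma_{f_i}$, and let $L_\gamma$ be its smoothness constant. Progress is measured by

$$
\mathcal E(x):=\gamma M^\gamma(x)-\gamma\inf M^\gamma,\qquad \mathcal E_k:=\mathcal E(x_k),\qquad \Delta_k:=\|x_k-x_\star\|^2 .
$$

We abbreviate

$$
q:=\frac{\mu}{L_{\max}}\le1,\qquad m:=\frac{\gamma\mu}{1+\gamma L_{\max}},\qquad \kappa:=\frac{\gamma L_\gamma}{m}=\frac{L_\gamma(1+\gamma L_{\max})}{\mu}. \tag{4}
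$$

At a point $x$, the clients' residuals, their mean and their mean square are

$$
r_i:=x-\operatorname{prox}_{\gamma f_i}(x),\qquad g:=\frac1n\sum_{i=1}^nr_i,\qquad R:=\frac1n\sum_{i=1}^n\|r_i\|^2 .
$$

By Fact 2, $g=\nabla\mathcal E(x)$. In round $k$ we take $x=x_k$ and write $e_i:=\tilde x_{i,k+1}-\operatorname{prox}_{\gamma f_i}(x_k)$ and $e:=\frac1n\sum_ie_i$. The update (3) becomes

$$
x_{k+1}=x_k-\alpha(g-e). \tag{5}
$$

## 3 Relative approximation in distance

**Definition 2** (Relative approximation). The clients return $\varepsilon_2$-relative approximations if, for every client and every round,

$$
\|e_i\|^2\le\varepsilon_2\|r_i\|^2. \tag{6}
$$

Theorem 3 of Li and Richtárik (2024) asserts that, for $\varepsilon_2<q/4$ and $0<\alpha\le1/(\gamma L_\gamma)$,

$$
\mathcal E_K\le\Big(1-\Big(1-\frac{4\varepsilon_2}{q}\Big)\frac{\alpha m}{4}\Big)^K\mathcal E_0, \tag{7}
$$

and that for $\alpha=1/(\gamma L_\gamma)$ the same bound holds with $\Delta_K$ and $\kappa\Delta_0$ in place of $\mathcal E_K$ and $\mathcal E_0$. We prove the following.

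**Theorem 1.** *Let Assumptions 1–5 hold, and let the clients return $\varepsilon_2$-relative approximations with $\varepsilon_2<q$. Put $\theta:=\max\{1/2,\ \varepsilon_2/q\}$. For every $\gamma>0$, $0<\alpha\le1/(\gamma L_\gamma)$ and $K\ge0$, Algorithm 1 satisfies*

$$
\mathcal E_K\le\big(1-\theta(1-\theta)\alpha m\big)^K\mathcal E_0,\qquad
\Delta_K\le\big(1-\theta(1-\theta)\alpha m\big)^K\kappa\,\Delta_0. \tag{8}
$$

For $\varepsilon_2\le q/2$, the factor in (8) is $1-\alpha m/4$, which is at most the factor in (7). Theorem 1 therefore contains both assertions of the original theorem. It also contains Theorem 2 of Li and Richtárik (2024), whose ranges of $\alpha$ and $\varepsilon_2$ lie within ours and whose factor is at least $1-\alpha m/4$ (Table 1).

The difficulty in proving such a theorem is cancellation. One step gains $\frac\alpha2\|g\|^2$ and loses up to $\frac\alpha2\varepsilon_2R$, and the mean $g$ can be much shorter than the individual residuals. The original proof bounds the gain starting from the convexity inequality $\langle g,x-x_\star\rangle\ge\mathcal E(x)$, and then needs a second argument to compare the loss with the gain. However, this convexity inequality discards a multiple of $R$. Keeping that term gives

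$$
\|g\|^2\ge\frac m2\,\mathcal E(x)+\frac q2\,R, \tag{9}
$$

which is the case $\theta=1/2$ of Lemma 1. The first term on the right is exactly the PL bound of the original proof. The second term covers the errors, so no further estimate is needed.

## 4 Absolute approximation in distance

**Definition 3** (Absolute approximation). The clients return $\varepsilon_1$-absolute approximations if $\|e_i\|^2\le\varepsilon_1$ for every client and every round.

The error model enters the proof of Theorem 1 only at the end, so the same computation covers this case.

**Theorem 2.** *Let Assumptions 1–5 hold, and let the clients return $\varepsilon_1$-absolute approximations. For every $\gamma>0$, $0<\alpha\le1/(\gamma L_\gamma)$ and $K\ge0$, Algorithm 1 satisfies*

$$
\mathcal E_K\le\Big(1-\frac{\alpha m}4\Big)^K\mathcal E_0+\frac{2\varepsilon_1}{m},\qquad
\Delta_K\le\Big(1-\frac{\alpha m}4\Big)^K\kappa\,\Delta_0+\frac{4\varepsilon_1}{m^2}.
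$$

This implies Theorem 1 of Li and Richtárik (2024). That result requires $\alpha\le1/(4\gamma L_\gamma)$ and has the factor $1-\alpha m/8$. Its additive terms are $4(1+2\alpha\gamma L_\gamma)\varepsilon_1/m$ and $12\varepsilon_1/m^2$.

## 5 The admissible level of inexactness

At $\varepsilon_2=q$, the errors can cancel the averaged step completely.

**Theorem 3.** *Let $0<\mu\le L_{\max}/2$. There are two quadratic functions on $\mathbb R^2$ satisfying Assumptions 1–5 with these constants, and a point $x_0\ne x_\star$, with the following property. For all $\gamma,\alpha>0$, some choice of $q$-relative approximations gives $x_k=x_0$ for every $k$.*

Hence no choice of $\alpha$ or $\gamma$ allows the condition $\varepsilon_2<q$ of Theorem 1 to be relaxed in general.

## 6 Conclusions

### 6.1 Limitations

Like the original proof, ours relies on interpolation, convexity and smoothness. Theorem 3 concerns worst-case errors and shows that the threshold is sharp. We make no such claim for the constant in the rate. Since $m$ involves $L_{\max}$, our rates can be pessimistic on particular problems, for the reasons given by Anyszka et al. (2026). We do not revisit the cost of the local solvers, for which see Li and Richtárik (2024, Section 5).

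### 6.2 Future work

The errors in Theorem 3 are coordinated across the clients. It would be useful to know which local solvers produce errors that permit a larger tolerance. One may also ask whether (9) helps in analyzing adaptive extrapolation with inexact proximal points.

## Appendix A. Notations

Norms and inner products are Euclidean. The constants $q,m,\kappa$ are given by (4). The residuals $r_i$, their mean $g$ and their mean square $R$ refer to the point under discussion, which is $x_k$ in round $k$. The clients' errors are $e_i$, with mean $e$. In the proofs, $\ell:=\gamma L_{\max}$, so that $m(1+\ell)/\ell=q$.

## Appendix B. Facts and lemmas

We use two textbook facts.

**Fact 1** (Cocoercivity; Nesterov, 2004, Theorem 2.1.5). *If $\phi:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, then for all $x,y$,*

$$
\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2. \tag{10}
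$$

**Fact 2** (Gradient of the envelope; Beck, 2017, Theorem 6.60). *If $\phi:\mathbb R^d\to\mathbb R$ is convex, then $M^\gamma_\phi$ is $\frac1\gamma$-smooth and $\gamma\nabla M^\gamma_\phi(x)=x-\operatorname{prox}_{\gamma\phi}(x)$.*

Fact 2 serves only to show that $L_\gamma$ exists and that $g=\nabla\mathcal E(x)$. All our convergence results rest on the following lemma.

**Lemma 1.** *Under Assumptions 1–5, for every $x\in\mathbb R^d$ and $\theta\ge0$,*

$$
\frac m2\|x-x_\star\|^2\le\mathcal E(x)\le\frac{\gamma L_\gamma}2\|x-x_\star\|^2, \tag{11}
$$

$$
\|g\|^2\ge2\theta(1-\theta)\,m\,\mathcal E(x)+\theta qR. \tag{12}
$$

## Appendix C. Analysis in the client sampling setting

Let $n\ge2$. Suppose that the average in (3) is taken over a uniformly random set $S_k$ of $\tau$ clients. The set is drawn independently of the past and of the answers $\tilde x_{1,k+1},\dots,\tilde x_{n,k+1}$ that the clients would give. Put $\beta:=\frac{n-\tau}{\tau(n-1)}\in[0,1]$. Sampling then acts as an additional relative error.

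**Theorem 4.** *Let Assumptions 1–5 and (6) hold, let $0<\alpha\le1/(\gamma L_\gamma)$, and suppose that*

$$
\hat\varepsilon:=\varepsilon_2+\alpha\gamma L_\gamma\,\beta\,(1+\sqrt{\varepsilon_2})^2<q .
$$

*Then the bounds (8) hold for $\mathbb E[\mathcal E_K]$ and $\mathbb E[\Delta_K]$, with $\theta:=\max\{1/2,\ \hat\varepsilon/q\}$.*

This contains Theorem 8 of Li and Richtárik (2024), whose hypotheses can be written as $\varepsilon_2<q^2/4$ and

$$
\alpha\gamma L_\gamma\le\frac{q-2\sqrt{\varepsilon_2}}{D},\qquad D:=(1-\beta)\big(q+4\sqrt{\varepsilon_2}+4\varepsilon_2\big)+4\beta\big(1+\sqrt{\varepsilon_2}\big)^2 .
$$

Indeed, $D\ge q$ gives $\alpha\gamma L_\gamma\le1$, and $D\ge4\beta(1+\sqrt{\varepsilon_2})^2$ gives $\hat\varepsilon\le q^2/4+q/4\le q/2$. Theorem 4 therefore applies with the factor $1-\alpha m/4$, while theirs is $1-(1-2\sqrt{\varepsilon_2}/q)\,\alpha m/4$.

## Appendix D. Proof of theorems and lemmas

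### D.1 Proof of Lemma 1

After translating and subtracting constants, we may assume that $x_\star=0$ and $f_i(0)=0$. Then $f_i\ge0$ by Assumptions 2 and 3, so $M^\gamma\ge0=M^\gamma(0)$ and $\mathcal E=\gamma M^\gamma$. The upper bound in (11) is (2) for the $\gamma L_\gamma$-smooth function $\mathcal E$ at its minimizer $0$.

Let $p_i:=\operatorname{prox}_{\gamma f_i}(x)=x-r_i$. By Definition 1 and the optimality of $p_i$,

$$
\mathcal E(x)=\frac1n\sum_{i=1}^nE_i,\qquad E_i:=\gamma f_i(p_i)+\frac12\|r_i\|^2,\qquad \gamma\nabla f_i(p_i)=r_i .
$$

Apply (10) to the convex, $\ell$-smooth function $\gamma f_i$ at the points $p_i$ and $0$, in both orders:

$$
\frac1{2\ell}\|r_i\|^2\le\gamma f_i(p_i)\le\langle r_i,p_i\rangle-\frac1{2\ell}\|r_i\|^2. \tag{13}
$$

Adding $\frac12\|r_i\|^2$ and substituting $p_i=x-r_i$ gives

$$
\frac{1+\ell}{2\ell}\|r_i\|^2\le E_i\le\langle r_i,x\rangle-\frac{1+\ell}{2\ell}\|r_i\|^2. \tag{14}
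$$

By (2) and the left half of (14),

$$
\gamma f_i(x)\le\gamma f_i(p_i)+\|r_i\|^2+\frac\ell2\|r_i\|^2=E_i+\frac{1+\ell}2\|r_i\|^2\le(1+\ell)E_i .
$$

Averaging over $i$ and using $f(x)\ge\frac\mu2\|x\|^2$ proves the lower bound in (11).

Finally, expand $\|g-\theta mx\|^2\ge0$. Then use the average of the right half of (14), together with $m\|x\|^2\le2\mathcal E(x)$:

$$
\|g\|^2\ge2\theta m\langle g,x\rangle-\theta^2m^2\|x\|^2\ge2\theta m\Big(\mathcal E(x)+\frac{1+\ell}{2\ell}R\Big)-2\theta^2m\,\mathcal E(x).
$$

Since $m(1+\ell)/\ell=q$, this is (12). ∎

### D.2 Proof of Theorem 1

By (5), the $\gamma L_\gamma$-smoothness of $\mathcal E$, and $\alpha\gamma L_\gamma\le1$,

$$
\mathcal E_{k+1}\le\mathcal E_k-\alpha\langle g,g-e\rangle+\frac\alpha2\|g-e\|^2=\mathcal E_k+\frac\alpha2\big(\|e\|^2-\|g\|^2\big). \tag{15}
$$

Inserting (12) and $\|e\|^2\le\frac1n\sum_i\|e_i\|^2$, we get

$$
\mathcal E_{k+1}\le\big(1-\theta(1-\theta)\alpha m\big)\mathcal E_k+\frac\alpha{2n}\sum_{i=1}^n\big(\|e_i\|^2-\theta q\|r_i\|^2\big). \tag{16}
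$$

Since $\varepsilon_2\le\theta q$, every term of the sum is nonpositive by (6). The factor in front of $\mathcal E_k$ is positive, because (11) gives $\alpha m\le\alpha\gamma L_\gamma\le1$. Iterating proves the first bound in (8). The second follows from (11), which gives $\Delta_K\le\frac2m\mathcal E_K$ and $\mathcal E_0\le\frac{\gamma L_\gamma}2\Delta_0$. ∎

### D.3 Proof of Theorem 2

Inequality (16) holds for every $\theta\ge0$ and arbitrary errors. With $\theta=1/2$ and $\|e_i\|^2\le\varepsilon_1$, it gives

$$
\mathcal E_{k+1}\le\Big(1-\frac{\alpha m}4\Big)\mathcal E_k+\frac{\alpha\varepsilon_1}2 .
$$

On iterating, the additive terms sum to at most $\frac{\alpha\varepsilon_1}2\cdot\frac4{\alpha m}=\frac{2\varepsilon_1}m$. The bound on $\Delta_K$ again follows from (11). ∎

### D.4 Proof of Theorem 3

Take the unit vectors $a_\pm:=(\sqrt q,\pm\sqrt{1-q})$ and the functions $f_\pm(x):=\frac{L_{\max}}2\langle a_\pm,x\rangle^2$. Their average has Hessian $L_{\max}\operatorname{diag}(q,1-q)$. Since $q\le1/2$, Assumptions 1–5 hold with the given constants and $x_\star=0$.

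The residuals at $x$ are $r_\pm=\lambda\langle a_\pm,x\rangle a_\pm$, where $\lambda:=\ell/(1+\ell)$. At $x_0:=(1,0)$ this gives

$$
r_\pm=\lambda\sqrt q\,a_\pm,\qquad g=(\lambda q,0),\qquad \|g\|^2=q\|r_\pm\|^2 .
$$

The errors $e_\pm:=g$ therefore satisfy (6) with $\varepsilon_2=q$, and (5) gives $x_1=x_0$. The same choice can be made in every round. ∎

### D.5 Proof of Theorem 4

Condition on $x_k$ and on the clients' answers. Put $v_i:=r_i-e_i$ and $v:=\frac1\tau\sum_{i\in S_k}v_i$, so that $x_{k+1}=x_k-\alpha v$. By (6), $\|v_i\|\le(1+\sqrt{\varepsilon_2})\|r_i\|$. A given client is sampled with probability $\frac\tau n$, and a given pair with probability $\frac{\tau(\tau-1)}{n(n-1)}$. Hence $\mathbb E[v]=g-e$ and

$$
\mathbb E\|v\|^2=(1-\beta)\|g-e\|^2+\frac\beta n\sum_{i=1}^n\|v_i\|^2\le\|g-e\|^2+\beta(1+\sqrt{\varepsilon_2})^2R .
$$

Arguing as in (15) and using $\|e\|^2\le\varepsilon_2R$, we obtain

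$$
\mathbb E[\mathcal E_{k+1}]\le\mathcal E_k-\alpha\langle g,g-e\rangle+\frac{\alpha^2\gamma L_\gamma}2\,\mathbb E\|v\|^2\le\mathcal E_k+\frac\alpha2\big(\hat\varepsilon R-\|g\|^2\big).
$$

By (12) and $\hat\varepsilon\le\theta q$, the right side is at most $\big(1-\theta(1-\theta)\alpha m\big)\mathcal E_k$. Taking full expectations, iterating and applying (11) gives both bounds. ∎
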